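# DEPTH OF THE SIGN TEST FOR BOUNDED SOLUTIONS IN AN OPTIMAL SIMPLEX TABLEAU

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian characterized boundedness of the optimal set of a linear program by the existence of a nonnegative multiplier for the rows of an optimal simplex tableau. We ask how far a good choice of tableau can replace the search for this multiplier by an inspection of signs. The depth of a tableau is the number of passes the inspection needs when each pass treats all rows simultaneously. Every program with $N$ variables, slacks included, and a nonempty bounded optimal set has an optimal tableau of depth at most $(1+o(1))N/\log_2N$. For every large $N$ there is such a program, with no primal degeneracy, in which every optimal tableau has depth $\Omega(N/(\log N\log\log N))$.

AMS Subject Classification: 90C05

Key Words: Simplex tableau, boundedness, sign pattern, bound propagation, sorting network

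## SIGNIFICANCE AND EXPLANATION

A linear program may have exponentially many optimal tableaus, and one might hope that at least one of them makes boundedness of the solution set evident from its signs in a few steps. We show that even the best tableau may need a nearly linear number of steps, and we determine the worst case to within a factor of order $\log\log N$.

## 1. Introduction

In [11, Theorem 4] Mangasarian proved that the optimal set of a linear program is bounded exactly when a certain submatrix $M$ of an optimal tableau satisfies $r^TM>0$ for some $r\ge0$. Any optimal tableau will do, but finding $r$ is itself a linear programming problem. A natural improvement would be to choose the tableau so that $r$ can be read from the signs of $M$. Theorem 1 below shows that this is always possible in a sublinear number of passes. Theorem 2, the main result, shows that this number can hardly be reduced. Theorem 3 treats the dual optimal set, and Section 4 gives small examples.

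Optimal tableaus with a lexicographic sign structure go back to Balinski and Tucker [2]. Tableau signs certify redundancy in [5], and sign patterns that force the existence of $r$ are studied in [4,8]. The closest quantitative result we know is that of Sofranac, Gleixner and Pokutta [12, Corollary 1]. For a fixed system, they bound the number of rounds in which bound propagation turns an infinite bound into a finite one by the number of initially infinite bounds. A chain of inequalities needs linearly many rounds, but pivoting reduces these to one (Example 2). We know of no earlier sublinear upper bound for boundedness, and of no growing lower bound that holds for all optimal tableaus at once.

Consider the program

$$\text{Maximize } c^Ty\quad\text{subject to}\quad Ay+s=b,\quad y\ge0,\ s\ge0, \tag{1}$$

and let $N$ be the number of components of $x=(y,s)$. A tableau is *optimal* if it is primal and dual feasible. In such a tableau let $x_B$ be the basic variables, $x_0$ the nonbasic variables of zero reduced cost, and $M$ the $m\times k$ matrix of the columns of $x_0$. On the optimal set the other variables vanish, and that set is given by

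$$x_B+Mx_0=\bar b,\qquad x_B\ge0,\ x_0\ge0. \tag{2}$$

A nonnegative row of $M$ bounds every variable that has a positive coefficient in it. The *sign test* marks these columns, disregards them, and repeats. Formally, let $R_0=C_0=\emptyset$ and, in pass $t\ge1$,

$$R_t=\{i: M_{ij}\ge0\text{ for all }j\notin C_{t-1}\},\qquad C_t=\{j:M_{ij}>0\text{ for some }i\in R_t\}.$$

Both sequences are nondecreasing. The *depth* of the tableau, or of $M$, is the least $t$ for which $C_t$ contains all columns. It is $\infty$ if there is no such $t$. The *level* of row $i$ is the least $t$ with $i\in R_t$. If the depth is $T<\infty$, all levels are at most $T+1$. Two facts follow directly from the definition.

**(P1)** The rows in $R_t$ vanish outside $C_t$.

**(P2)** If $j\in C_t\setminus C_{t-1}$, then in column $j$ the rows of level less than $t$ are zero, the rows of level $t$ are nonnegative, and one of the latter is positive.

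The depth is the number of synchronous rounds of bound propagation on (2) needed to bound all of $x_0$.

No rule that sees only the signs of $M$ succeeds more often than this test. If the depth is finite, then by (P2) the weights $r_i=\eta^{\mathrm{level}(i)}$ give $r^TM>0$ for small $\eta>0$. If the test stalls with a nonempty set $J$ of unmarked columns, every row either vanishes on $J$ or has a negative entry there. Enlarging those entries in magnitude makes the sum of the columns in $J$ nonpositive, so some matrix with the same signs admits no $r$.

Let $D(N)$ be the maximum, over programs (1) with $N$ variables and a nonempty bounded optimal set, of the least depth of an optimal tableau. We prove the following.

1. **Upper bound:** $D(N)\le(1+o(1))\,N/\log_2N$.
2. **Lower bound:** $D(N)=\Omega\big(N/(\log N\log\log N)\big)$.
3. **Dual bounds:** the same estimates hold for the dual optimal set.

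Thus $D(N)=N/(\log N)^{1+o(1)}$. We do not close the remaining factor $\log\log N$. The lower bound concerns the sign test, and not arbitrary algorithms for deciding boundedness.

## 2. Upper Bound on Depth

There are many more orderings of the variables than there are bases. Some basis is therefore lexicographically optimal for many orderings, and such a basis cannot be deep.

**Theorem 1** (Existence of a tableau of sublinear depth). *Let (1) have a nonempty bounded optimal set, and let $M$ be $m\times k$, with $k\ge1$, in some optimal tableau. Put $H_m=1+\frac12+\dots+\frac1m$. Then some optimal tableau has a finite depth $T$ satisfying*

$$\left(\frac{T}{H_m}\right)^T\le\binom{m+k}{m}. \tag{3}$$

*Consequently $D(N)\le(1+o(1))N/\log_2N$.*

**Proof.** Following Charnes [3], add $(\eta,\eta^2,\dots,\eta^m)^T$ to $\bar b$ in (2). For small $\eta>0$ this gives a nonempty bounded polyhedron whose feasible bases are nondegenerate and are also feasible for (2). Each of them gives an optimal tableau of (1), since pivots in columns of zero reduced cost leave the cost row unchanged.

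Order the $m+k$ variables uniformly at random and maximize them lexicographically over the perturbed polyhedron. The maximizer is a vertex and determines one basis. Some basis occurs with probability at least $1/\binom{m+k}{m}$. Fix it, and let $M$ now denote its matrix.

Call an ordering of the rows *good* if every column of $M$ has a nonzero entry and the first such entry is positive. Suppose an ordering of the variables produces the fixed basis. By nondegeneracy any one nonbasic variable can be increased slightly, and the first variable that changes must then decrease. It is therefore a basic variable with a positive entry in that column. So the induced ordering of the rows is good. Hence a uniformly random ordering of the rows is good with probability at least $1/\binom{m+k}{m}$.

Let $S_t$ be the set of rows outside $R_{t-1}$. If some column lies outside $C_{t-1}$, then $S_t\ne\emptyset$ by (P1), because every column has a positive entry. In a good ordering, the rows preceding the first row of $S_t$ vanish outside $C_{t-1}$, so that row is nonnegative outside $C_{t-1}$. Thus every good ordering satisfies the event

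$$E_t:\quad\text{the first row of }S_t\text{ is not in }S_{t+1}.$$

In particular $S_t$ shrinks strictly until all columns are marked, and the depth $T$ is finite.

Given the relative order of the rows in $S_{t+1}$, the event $E_t$ has probability $\pi_t=(|S_t|-|S_{t+1}|)/|S_t|$. That relative order determines $E_{t+1},\dots,E_T$. So the events are independent. Since $\sum_t\pi_t\le H_m$, the arithmetic-geometric mean inequality gives

$$\binom{m+k}{m}^{-1}\le\prod_{t=1}^T\pi_t\le\left(\frac{H_m}{T}\right)^T,$$

which is (3).

It follows that $T\log_2\big(T/(1+\ln N)\big)\le N$. If $T\ge N/\log_2N$, the logarithm is at least $(1-o(1))\log_2N$. When $k=0$ the depth is zero. This proves the last assertion. ∎

## 3. Lower Bound on Depth

**Theorem 2** (Programs in which all optimal tableaus are deep). *There is a constant $\kappa>0$ such that for every sufficiently large $N$ there is a program (1), with $N$ variables and rational data of $O(N)$ bits per entry, having these properties.*

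*(i) Every feasible basis is nondegenerate, and the optimal set is bounded and combinatorially equivalent to a cube.*

*(ii) Every optimal tableau has depth at least $\kappa N/(\log N\log\log N)$, possibly infinite.*

Rows of equal level can be given their weights in either order of magnitude. We build a program whose multipliers are forced to sort the weights of its own rows, along paths fixed by the basis. One system of paths cannot sort two weights both ways, so few rows can share a level. Each weighted row may spoil one comparator, and the sorting must survive these faults.

Deformed cubes are due to Klee and Minty [9], and Goemans [6] encoded sorting networks in linear constraints. Here the constraints themselves supply the inputs of the network.

A *network* is a sequence of comparators acting on wires arranged from top to bottom. A comparator takes the values on two wires and puts the larger on the upper wire and the smaller on the lower. We use the theorem of Ajtai, Komlós and Szemerédi [1] that $a$ wires can be sorted with $O(a\log a)$ comparators. Networks like those of the first lemma can also be obtained by truncating their construction [10]. We give a direct proof.

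**Lemma 1** (Approximate halving). *Let $0<\varepsilon\le1/2$ and let $w\ge2$ be a power of two. There is a network on $w$ wires, using every wire and having $O(w\log(1/\varepsilon))$ comparators, that acts as follows on zero-one inputs. If there are at most $w/2$ ones, at most $\varepsilon w$ ones end in the lower half. If there are at most $w/2$ zeros, at most $\varepsilon w$ zeros end in the upper half.*

**Proof.** Let $a$ be the least power of two with $a\ge\varepsilon^{-4}$. If $w\le a$, sort. Otherwise write the wires, line by line, in an array with $a$ lines and $w/a$ columns. Sort each column. Then choose permutations $\sigma_1,\dots,\sigma_a$ of the columns and sort each *group* $\{(i,\sigma_i(j)):1\le i\le a\}$. This takes $O(w\log a)$ comparators.

After the first stage at most $(a+1)^{w/a}$ zero-one arrays are possible. Fix one, with an average of $\bar u$ ones per column, and fix a set $J$ of group indices. For independent uniform permutations, the number of ones in these groups is a sum of independent hypergeometric variables. Its mean is $|J|\bar u$ and the total sample size is $a|J|\le w$. By Hoeffding's inequality [7, Theorems 2 and 4], it exceeds its mean by more than $\varepsilon w$ with probability at most $\exp(-2\varepsilon^2w)$.

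There are at most $(2a+2)^{w/a}$ choices of the array and of $J$, and $\ln(2a+2)<2\sqrt a\le2\varepsilon^2a$. So some permutations avoid all these events. For them, the numbers $u_j$ of ones in the groups always satisfy

$$\sum_j(\bar u-u_j)^+=\sum_j(u_j-\bar u)^+\le\varepsilon w,$$

where $z^+=\max(z,0)$. The lower half ends with $\sum_j(u_j-a/2)^+$ ones and the upper half with $\sum_j(a/2-u_j)^+$ zeros. The two assertions are the cases $\bar u\le a/2$ and $\bar u\ge a/2$. ∎

A *routing* of a network declares each comparator *straight* or *crossed*. It determines one *track* from each input to an output, which changes wires exactly at the crossed comparators it meets.

A *run* assigns real values to the wires, changing a value only where its wire meets a comparator. A comparator is *sound*, for a given run and routing, if it outputs the maximum above and the minimum below, and both tracks through it keep their values. Otherwise it is *faulty*, and its outputs are arbitrary.

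From now on $\ell$ is large, $n=2^\ell$ and $p=\lfloor n/\ell\rfloor$.

**Lemma 2** (Sorting with faults). *There is a network on $n$ wires, with at least $n/2$ and at most $O(n\log\ell)$ comparators, having the following property. For any routing and any run with at most $p$ nonzero inputs and at most $p/100$ faulty comparators, one can discard at most $p/10$ tracks so that, of any two remaining tracks with distinct nonzero inputs, the one with the larger input ends higher.*

**Proof.** Call the top $2p$ and the bottom $2p$ wires *outer*. Call a dyadic interval of at least two wires *active* if it contains an outer wire. Apply Lemma 1 with $\varepsilon=p/(1000n)$ to every active interval, longer intervals first. The active intervals of length $w$ have total length at most $4p+2w$. All of them together have length at most $4p\ell+4n\le8n$, which gives the bound on the size.

Consider an active interval of length $w$ whose halving network contains $f$ faulty comparators. Let $\theta$ be a median of the values entering it. Replace each value by the indicator that it exceeds $\theta$, and compare with the faultless execution on the same zero-one input. A sound comparator does not increase the Hamming distance between the two executions, and a faulty one increases it by at most 2. (This way of counting faults follows Yao and Yao [13].) So at most $\varepsilon w+2f$ values greater than $\theta$ leave in the lower half. Using the indicator of being at least $\theta$, we see likewise that at most $\varepsilon w+2f$ values less than $\theta$ leave in the upper half.

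Discard the tracks carrying these values, for all active intervals, and all tracks through faulty comparators. Their number is at most

$$16\varepsilon n+6p/100<p/10.$$

Each remaining track carries its input throughout. If two of them end on wires of which at least one is outer, the smallest dyadic interval containing both wires is active. The value of the higher track is then at least the corresponding $\theta$, and that of the lower track at most $\theta$.

Since $2p>p+p/10$, a remaining track of value zero ends among the top $2p$ wires, and another among the bottom $2p$. Hence every remaining track that ends on a non-outer wire has value zero. The remaining nonzero tracks thus end on outer wires and are correctly ordered. ∎

The third lemma is a standard expansion estimate.

**Lemma 3** (Hashing). *Let $p\le|G|\le n\ell$. There are maps $h_1,\dots,h_{111}:G\to\{1,\dots,n\}$ such that every $X\subseteq G$ with $|X|=p$ satisfies $|h_q(X)|\ge3p/4$ for all but at most 11 indices $q$.*

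**Proof.** Choose all values independently and uniformly. For fixed $X$ and $q$, expose the values on $X$ one at a time. Each repeats an earlier value with conditional probability at most $p/n\le1/\ell$. So $|h_q(X)|<3p/4$ has probability at most $2^p\ell^{-p/4}$. There are at most $(e|G|/p)^p\le(2e\ell^2)^p$ sets $X$. The probability that some $X$ fails for 12 indices is at most $2^{111}(2^{13}e/\ell)^p$, which is less than 1 for large $\ell$. ∎

**Proof of Theorem 2.**

**(The program)** Take 111 copies of the network of Lemma 2. Let $G$ be the set of all their comparators, numbered copy by copy in order of execution. For large $\ell$ we have $p\le|G|\le n\ell$, so Lemma 3 supplies maps $h_q$. Give each $g\in G$ two indices, $g0$ and $g1$. Number these indices $v=1,\dots,m$, where $m=2|G|$, in the order of the comparators. Put $\delta=13^{-m}$.

Each $\lambda\in\mathbb R^m$ defines a run in every copy. The input on wire $i$ of copy $q$ is

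$$\delta\sum_{g\in G:\ h_q(g)=i}(\lambda_{g0}-\lambda_{g1}). \tag{4}$$

If comparator $g$ receives $\alpha_g$ above and $\beta_g$ below, it outputs

$$\beta_g+\lambda_{g0}\ \text{ above},\qquad\alpha_g-\lambda_{g0}\ \text{ below}. \tag{5}$$

All values are linear in $\lambda$. We may therefore define an $m\times m$ matrix $W$ by

$$(W\lambda)_{g0}=(W\lambda)_{g1}=\alpha_g-\beta_g.$$

The program has objective zero and constraints

$$y+s=b+W^Ty,\qquad y\ge0,\ s\ge0,\qquad\text{where } b_v=13^{-v}. \tag{6}$$

**(Its tableaus)** Rule (5) exchanges two linear forms and adds $\pm\lambda_{g0}$ to them. Hence $W=W_0+\delta W_1$, where $W_0$ is strictly lower triangular with integer entries of magnitude at most 2, and $W_1$ has entries in $\{0,\pm1\}$. With $|W|$ denoting the matrix of absolute values,

$$(|W|^Tb)_v\le2\sum_{v'>v}13^{-v'}+\frac{\delta}{12}\le\frac{b_v}{6}+\frac{b_v}{12}=\frac{b_v}{4}. \tag{7}$$

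The point $y=0$, $s=b$ is feasible. For any feasible point let $\mu=\max_vy_v/b_v$. Then (6) and (7) give $\mu\le1+\mu/4$, so $\mu\le4/3$ and $y+s\ge2b/3>0$. The feasible set is therefore bounded. Every feasible basis contains a positive member of each of the $m$ pairs $\{y_v,s_v\}$. It thus contains exactly one member of each pair and is nondegenerate.

Since the objective is zero, the optimal tableaus are exactly the feasible ones, and $M$ is the whole nonbasic part. Index its rows and columns by $v$. By boundedness, column $v$ has a positive entry. The ratio test in that column gives another feasible basis, so it must select row $v$. Hence

$$M_{vv}>0\quad\text{for all }v. \tag{8}$$

It also follows that all $2^m$ choices from the pairs are feasible bases. This proves (i).

Fix any optimal tableau. A combination of its rows with weights $r$ equals a combination of the equations $(I-W^T)y+s=b$ with some weights $\lambda$. The coefficient of $s_v$ in it is $\lambda_v$, and that of $y_v$ is $\lambda_v-(W\lambda)_v$. Of these two variables, the basic one has coefficient $r_v$ and the other has coefficient $(r^TM)_v$. Taking the minimum of the two coefficients gives

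$$\lambda_v=(W\lambda)_v^++e_v,\qquad\text{where } e_v=\min\{r_v,(r^TM)_v\}. \tag{9}$$

In particular,

$$\lambda_{g0}-\lambda_{g1}=e_{g0}-e_{g1}. \tag{10}$$

This cancellation is the purpose of the second index.

The tableau also defines a routing: $g$ is straight if $y_{g0}$ is basic and crossed if $s_{g0}$ is basic. We claim that, in the run defined by $\lambda$,

$$r^TM\ge0\ \text{ and }\ r_{g0}=0\quad\Longrightarrow\quad g\text{ is sound}. \tag{11}$$

Indeed $e_{g0}=0$, so $\lambda_{g0}=(\alpha_g-\beta_g)^+$ and (5) outputs the maximum and the minimum. Moreover the basic variable of the pair $g0$ has coefficient zero. If it is $y_{g0}$, then $\lambda_{g0}=\alpha_g-\beta_g$ and both values stay on their wires. If it is $s_{g0}$, then $\lambda_{g0}=0$ and they are exchanged.

**(Two multipliers)** Suppose the tableau has finite depth $T$. Define the level of a comparator as the smaller of the levels of its two rows. Let $X$ consist of $p$ comparators of smallest level, with ties broken arbitrarily, and let $\tau\le T+1$ be the largest level in $X$. Let $U$ be the set of rows of level at most $\tau$ that belong to members of $X$. Then $U$ contains every row of level less than $\tau$, and at least one row of each $g\in X$.

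List $U$ in two ways, both by nondecreasing level. Within a level, the first list takes comparators in increasing order and the second in decreasing order. In both, $g0$ precedes $g1$ if their levels are equal. The first listed row of $g\in X$, which we call its *leading row*, is then the same in both lists.

For either list, give the row in position $j$ the weight $r_v=\eta^j$, and give rows outside $U$ weight zero. Consider a column first marked in pass $t$. By (P2), if $t<\tau$ its first nonzero entry along the list is positive, and if $t\ge\tau$ all its entries in $U$ are nonnegative. So each $(r^TM)_v$ is a polynomial in $\eta$ that is zero or has a positive lowest coefficient. Thus $r^TM\ge0$ for small $\eta>0$, and $e_v=0$ for $v\notin U$.

If $v$ is in position $j$, the coefficient of $\eta^j$ in $(r^TM)_v$ is $M_{vv}$, which is nonzero by (8). The lowest term therefore has degree at most $j$, and

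$$e_v=\Theta(\eta^j)\quad\text{as }\eta\downarrow0. \tag{12}$$

By (10), $\lambda_{g0}-\lambda_{g1}$ vanishes for $g\notin X$. For $g\in X$ it has magnitude $\Theta(\eta^j)$, where $j$ is the position of the leading row of $g$. It is positive if that row is $g0$ and negative if it is $g1$. Call this the *sign* of $g$. It is the same for both lists.

**(Two runs of one routing)** At most 99 copies of the network contain more than $p/100$ members of $X$. At most 11 indices fail in Lemma 3. Choose a copy $q$ that is exceptional in neither sense. At least $2|h_q(X)|-p\ge p/2$ members $g$ of $X$ share their wire $h_q(g)$ with no other member. By (4), the input on that wire is $\delta(\lambda_{g0}-\lambda_{g1})$.

For small $\eta$ the two lists give two runs in copy $q$, with the same routing. Each has at most $p$ nonzero inputs and, by (11), at most $p/100$ faulty comparators. Apply Lemma 2 to both runs. At least $p/2-2p/10=3p/10$ of the members just found have tracks that are discarded in neither run.

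Suppose two of these members had the same level and the same sign. Their leading rows occur in opposite orders in the two lists, so their inputs are strictly ordered in opposite ways in the two runs. By Lemma 2 each of their tracks would end above the other, which is impossible. Therefore $3p/10\le2\tau\le2(T+1)$, that is,

$$T\ge\frac{3p}{20}-1.$$

**(Size)** Program (6) has $2m\le Cn\log\ell$ variables for an absolute constant $C$. Given $N$, take the largest $\ell$ with $C2^\ell\log\ell\le N$. Then $p=\Omega(N/(\log N\log\log N))$. Add $N-2m$ variables with zero columns and objective coefficient $-1$. They are never basic, vanish on the optimal set, and never enter $M$. All data have $O(N)$ bits. This proves (ii). ∎

**Remark 1.** Depth can be expressed in terms of the multiplier of [11]. Suppose each $r_i$ is zero or a fixed power of $\eta$, and that every matrix $M'$ with the signs of $M$ satisfies $r^TM'>0$ for all sufficiently small $\eta>0$. In each column, the nonzero entries of largest weight must then be positive. By induction and (P1), the rows carrying the $t$-th largest weight lie in $R_t$. So the number of distinct powers is at least the depth, and by (P2) that number suffices. In the programs of Theorem 2, every such multiplier, in every optimal tableau, has $\Omega(N/(\log N\log\log N))$ different orders of magnitude.

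For the dual, let $L$ be the submatrix of the nonbasic part of an optimal tableau formed by the rows with zero right-hand side. By [11, Theorem 5], the dual optimal set is bounded exactly when $Lz<0$ for some $z\ge0$. Write the dual in the form (1), with data $-b$, $-A^T$, $-c$ in place of $c$, $A$, $b$. It has $N$ variables, its optimal tableaus correspond to those of (1), and its matrix $M$ is $-L^T$. Theorems 1 and 2 therefore give the following.

**Theorem 3** (Depth for the dual optimal set). *If the dual optimal set of (1) is nonempty and bounded, then $-L^T$ has depth at most $(1+o(1))N/\log_2N$ in some optimal tableau. For every sufficiently large $N$ there is such a program in which $-L^T$ has depth at least $\kappa N/(\log N\log\log N)$ in every optimal tableau.*

## 4. Outcomes and Examples

Table 1 collects the outcomes for programs with $N$ variables and a nonempty bounded optimal set. All the examples have objective zero and nonnegative variables.

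**Table 1**

| Tableaus considered | Depth | Source |
|---|---|---|
| A prescribed optimal tableau | can be infinite | Example 1 |
| A prescribed optimal tableau | can equal $N/2$ | Example 2 |
| The best optimal tableau | always at most $(1+o(1))N/\log_2N$ | Theorem 1 |
| All optimal tableaus, explicit program | at least $(\sqrt N-3)/2$ | Example 3 |
| All optimal tableaus, probabilistic construction | at least $\kappa N/(\log N\log\log N)$ | Theorem 2 |

**Example 1** (The sign test depends on the tableau). Take

$$2y_1-y_2\le1,\qquad-y_1+2y_2\le1.$$

The slack tableau has no nonnegative row, so its depth is infinite, although $r=(1,1)^T$ gives $r^TM>0$. At $y=(1,1)$ we have $M=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$, of depth 1.

**Example 2** (A chain that pivoting destroys). Take $y_1\le1$ and $y_j-y_{j-1}\le1$ for $2\le j\le k$. The slack tableau has depth $k=N/2$. At the vertex $y_j=j$, the matrix $M$ has ones on and below the diagonal and zeros above, so its depth is 1.

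**Example 3** (An explicit program with only deep tableaus). For $1\le i<j\le K$ take

$$y_{ij}\le1+\frac1{4K}\Big(\sum_{l>i}y_{il}-\sum_{l<i}y_{li}\Big).$$

Here $N=K(K-1)$. The constraints have the form $y+s=b+W^Ty$, with $b$ a vector of ones and

$$(W\lambda)_{ij}=\frac{\Lambda_i-\Lambda_j}{4K},\qquad\Lambda_i=\sum_{l>i}\lambda_{il}.$$

Since $|W|^Tb\le b/4$, relations (8) and (9) hold as before.

Fix an optimal tableau of finite depth $T$. For $i<K$, let *class* $i$ consist of the rows $ij$, and let its level be the least level of these rows. List all rows by level in two ways, taking the classes within a level first in increasing and then in decreasing order. Assign weights as before, so that $r^TM\ge0$ and (12) holds. By (9), $\lambda\ge0$ and

$$\sum_{j>i}e_{ij}\le\Lambda_i\le\frac{\Lambda_i}{4}+\sum_{j>i}e_{ij}.$$

So $\Lambda_i$ has the order of magnitude of the largest weight in class $i$.

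Suppose classes $i<j$ have the same level. If $y_{ij}$ were basic, then $(r^TM)_{ij}=r_{ij}+(\Lambda_i-\Lambda_j)/(4K)$ would be negative for the second list. Hence $s_{ij}$ is basic, and $r_{ij}\ge(\Lambda_i-\Lambda_j)/(4K)$. For the first list this forces $ij$ to be the first listed row of class $i$, which can hold for only one $j$. So no level contains three classes. Thus $K-1\le2(T+1)$, and every optimal tableau has depth at least $(K-3)/2$.
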